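\documentclass[11pt]{amsart}
\usepackage{times}
\usepackage{amssymb}
\usepackage{hyperref}
\usepackage{a4wide}

\title[A short proof of the SDP bound for pseudo-distances]
{A short proof of the semidefinite bound for binary codes relative to
pseudo-distances of three points}
\author{Claude}
\date{Autonomous unpublished manuscript}


\newtheorem{defi}{Definition}[section]
\newtheorem{definition}[defi]{Definition}
\newtheorem{proposition}[defi]{Proposition}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{remark}[defi]{Remark}
\newtheorem{lemma}[defi]{Lemma}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\rr}{\overline{r}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\wt}{\operatorname{wt}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\begin{document}

\begin{abstract}
We give a short proof of the semidefinite programming bound of Bachoc and
Z\'emor for binary codes with constraints on triples of words. Its matrices
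of Hahn polynomials are written as sums of squares indexed by matchings,
without representation theory or binomial summation.
\end{abstract}

\maketitle

\section{Introduction}

Let $H_n:=\{0,1\}^n$, and let $d(x,y)$ be the Hamming distance of two words.
Delsarte's linear programming bound \cite{Del1} for the size of a code
$C\subset H_n$ rests on the inequalities
$\sum_{x,y\in C}K^n_k(d(x,y))\geq 0$, where the $K^n_k$ are the Krawtchouk
polynomials. One identity is enough to prove them:
\begin{equation}\label{kraw}
K^n_k(d(x,y))=\sum_{u}\ \prod_{p\in u}(-1)^{x_p}(-1)^{y_p},
\end{equation}
where $u$ runs over the sets of $k$ coordinates. Summed over $x,y\in C$, the
right hand side becomes a sum of squares.

Schrijver \cite{S} strengthened this bound with a semidefinite program (SDP)
whose unknowns count triples of codewords. Bachoc and Z\'emor \cite{BZ}
showed that the same method bounds $A_2(n,f,m)$, the largest size of a code
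in which any three distinct words satisfy $f(x,y,z)\geq m$. Here the
pseudo-distance $f$ is the generalized Hamming distance \cite{CLZ}, the
radius, or the average radius \cite{Bli}, all three of which are related to
list decoding. In their program the Krawtchouk polynomials give way to
matrices $E_k(x,y)$ of Hahn polynomials, and the bound follows from
\begin{equation}\label{pos}
\sum_{x,y\in C}E_k(x,y)\succeq 0 ,
\end{equation}
which is \cite[Theorem 6.3]{BZ}. The difficulty is to have both the
positivity and the explicit entries. In \cite{BZ} the $E_k$ are built from
the irreducible $S_n$-submodules of $\R^{H_n}$. This makes \eqref{pos}
immediate and moves the work to the formula for the entries
\cite[Proposition 6.2]{BZ}, which is recalled there without proof.

Several derivations of these matrices, or of equivalent ones, are known.
Schrijver \cite{S} constructs an orthogonal basis of $\R^{H_n}$ from
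inclusion matrices and then applies binomial inversion. Srinivasan \cite{Sr}
obtains such a basis by induction on $n$. The Hahn polynomials were brought
in by Vallentin \cite{V}, using the intertwining functions of Dunkl
\cite{Du}; see also Bachoc \cite{Ba}, who starts from Delsarte's discrete
harmonics \cite{Del2}. Gijswijt \cite{G} takes explicit vectors from Specht
modules and finds the entries, as alternating binomial sums, by applying
differential operators to a generating polynomial. A related method is used
in \cite{LPS}. All these works analyse a whole algebra of invariant matrices.

Our aim is to show that \eqref{pos}, with its explicit entries, can be
proved in the same way as Delsarte's inequalities. It suffices to replace
sets of $k$ coordinates by sets $M$ of $k$ disjoint pairs of coordinates. If
$x$ and $y$ have weights $s$ and $t$ with $k\leq s\leq t\leq n-k$, and $Q_k$
is the Hahn polynomial, the analog of \eqref{kraw} is
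\begin{equation}\label{main}
k!\binom{s}{k}\binom{n-t}{k}\,Q_k(n,s,t;s-|x\cap y|)
=\sum_{M}\ \prod_{\{p,q\}\in M}(x_p-x_q)(y_p-y_q).
\end{equation}
We check directly that the right hand side has the degree, the orthogonality
and the value at $0$ that define the left hand side. Each check takes a few
lines. No space is decomposed, no basis or norm is computed, and no binomial
sum is evaluated.

The ingredients are not new. The products $\prod(x_p-x_q)$ are the classical
Specht polynomials of two-row shapes. The closest earlier work is
\cite[Section 5]{G}, whose vectors are, up to sign, the restrictions of one
such product to the words of each weight. Filmus \cite{F}, building on Frankl
and Graham, studies these products without representation theory and proves
orthogonality by sign-reversing involutions. They are also averaged over
$S_n$ in the proof of Blekherman's theorem in \cite[Appendix B]{LPWY}.
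Recognizing a zonal function from its degree and orthogonality is a standard
device, and \eqref{main} could be deduced from the theory in \cite{Du,V} with
Schur's lemma. Our contribution is the direct verification, which makes that
theory unnecessary for the bound. We obtain exactly the program of \cite{BZ};
the tables of \cite{BZ} come from solving it numerically, and we have not
repeated that computation.

Section~\ref{functions} expresses the three pseudo-distances through pairwise
distances. Section~\ref{hahn} proves \eqref{main}, and Section~\ref{SDP}
deduces \eqref{pos} and the bound. Section~\ref{compare}, which the bound
does not need, shows that the matrices agree with their group theoretic
definition and that they detect positivity of every symmetric $S_n$-invariant
matrix.

\section{Pseudo-distances on $H_n^3$}\label{functions}

A word is identified with its support, and its coordinates are treated as
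real numbers. We write $x\oplus y$ for the sum modulo $2$, $\wt(x)$ for the
weight of $x$, and $X_s$ for the set of words of weight $s$.

\begin{definition}
The generalized Hamming distance $d(x,y,z)$ counts the coordinates at which
$x,y,z$ do not all agree. The radius and the average radius are
\begin{align*}
r(x,y,z)&:=\min_{u\in H_n}\max\{d(u,x),d(u,y),d(u,z)\},\\
\rr(x,y,z)&:=\min_{u\in H_n}\tfrac13\big(d(u,x)+d(u,y)+d(u,z)\big).
\end{align*}
The type of $(x,y,z)$ is the triple $(a,b,c):=(d(y,z),d(x,z),d(x,y))$.
\end{definition}

The next formulas are from \cite[Section 3]{BZ}. All three can be read off
the majority word.

\begin{proposition}\label{three}
On a triple of type $(a,b,c)$,
\begin{equation*}
d=\frac{a+b+c}{2},\qquad \rr=\frac{a+b+c}{6},\qquad
r=\Big\lceil\frac{\max(a,b,c)}{2}\Big\rceil .
\end{equation*}
\end{proposition}

\begin{proof}
Let $\mu$ be the coordinatewise majority of $x,y,z$. The sets $x\oplus\mu$,
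$y\oplus\mu$, $z\oplus\mu$ are disjoint, and we may assume that their sizes
are $n_1\geq n_2\geq n_3$. The pairwise distances are the sums $n_i+n_j$ with
$i<j$, and $d=n_1+n_2+n_3$. In each coordinate $\mu$ minimizes the sum of the
three distances, so $3\rr=d$. The triangle inequality gives
$r\geq\lceil(n_1+n_2)/2\rceil$. Now flip $\ell:=\lfloor(n_1-n_2)/2\rfloor$
coordinates of $\mu$ inside $x\oplus\mu$. The new word is at distances
$n_1-\ell$, $n_2+\ell$, $n_3+\ell$ from $x,y,z$, and none of these exceeds
$\lceil(n_1+n_2)/2\rceil$.
\end{proof}

\section{Hahn polynomials and matchings}\label{hahn}

Let $0\leq s\leq t\leq n$ and $x\in X_s$. The number of $y\in X_t$ with
$|x\cap y|=s-i$ is
\begin{equation*}
w(i):=\binom{s}{i}\binom{n-s}{t-s+i},
\end{equation*}
which is positive exactly when $0\leq i\leq\min(s,n-t)$.

\begin{definition}
The Hahn polynomials $Q_k(n,s,t;i)$, $0\leq k\leq\min(s,n-t)$, are the
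orthogonal polynomials in $i$ for the weights $w(i)$, with $\deg Q_k=k$ and
$Q_k(n,s,t;0)=1$.
\end{definition}

\begin{definition}
Let $0\leq k\leq n/2$. A $k$-matching is a set $M$ of $k$ disjoint pairs from
$\{1,\dots,n\}$. We put
\begin{equation*}
\varphi_M(x):=\prod_{\{p<q\}\in M}(x_p-x_q),\qquad
G_k(x,y):=\sum_{M}\varphi_M(x)\varphi_M(y).
\end{equation*}
Here and below, $M$ runs over all $k$-matchings.
\end{definition}

\begin{lemma}\label{phi}
These functions have the following properties:
\begin{enumerate}
\item $G_k(\sigma x,\sigma y)=G_k(x,y)$ for all $\sigma\in S_n$.
\item $\varphi_M(y)=\sum_{u\in X_k,\,u\subset y}\varphi_M(u)$ for all
$y\in H_n$.
\item $\sum_{y\in X_t}\varphi_M(y)g(y)=0$ for all $t$ and all polynomials
$g(y_1,\dots,y_n)$ of degree less than $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) holds because $\sigma$ permutes the matchings and $(x_p-x_q)(y_p-y_q)$ is
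symmetric in $p,q$. The identity (ii) holds for a product of $k$ distinct
variables, and $\varphi_M$ is a linear combination of such products. In (iii)
we may take $g$ to be a monomial. It then misses some pair $\{p,q\}\in M$.
Exchanging $y_p$ and $y_q$ preserves $X_t$ and $g$, and changes the sign of
$\varphi_M$.
\end{proof}

\begin{proposition}\label{key}
If $k\leq s\leq t\leq n-k$, $x\in X_s$ and $y\in X_t$, then
\begin{equation*}
G_k(x,y)=k!\binom{s}{k}\binom{n-t}{k}\,Q_k(n,s,t;s-|x\cap y|).
\end{equation*}
\end{proposition}

\begin{proof}
Fix $x$, let $y$ vary in $X_t$, and put $i:=s-|x\cap y|$.

\emph{Degree.} For $u\in X_k$, Lemma~\ref{phi} (i) shows that $G_k(x,u)$
depends only on $j=|x\cap u|$; call it $c_j$. The word $y$ has $s-i$ elements
inside $x$ and $t-s+i$ outside, so by (ii)
\begin{equation*}
G_k(x,y)=\sum_{u\in X_k,\,u\subset y}G_k(x,u)
=\sum_{j=0}^kc_j\binom{s-i}{j}\binom{t-s+i}{k-j}=:P(i).
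\end{equation*}
This is a polynomial in $i$ of degree at most $k$.

\emph{Orthogonality.} Since $i=s-\sum_{p\in x}y_p$, property (iii) gives, for
$0\leq l<k$,
\begin{equation*}
\sum_i w(i)P(i)\,i^l=\sum_{y\in X_t}G_k(x,y)\Big(s-\sum_{p\in x}y_p\Big)^l=0 .
\end{equation*}
Hence $P=P(0)\,Q_k$.

\emph{Value at $0$.} Take $y\supset x$. Then $(x_p-x_q)(y_p-y_q)$ is $1$ if
one of $p,q$ lies in $x$ and the other lies outside $y$, and is $0$
otherwise. So $P(0)$ counts the $k$-matchings between two disjoint sets of
sizes $s$ and $n-t$. There are $k!\binom sk\binom{n-t}k$ of them.
\end{proof}

\section{The SDP bound for $A_2(n,f,m)$}\label{SDP}

We define the matrices by the explicit entries that are used in the program
of \cite{BZ}.

\begin{definition}\label{defE}
For $0\leq k\leq n/2$ and $x,y\in H_n$, the matrix $E_k(x,y)$ has entries
$E_{k,s,t}(x,y)$, $k\leq s,t\leq n-k$, which vanish unless $x\in X_s$ and
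$y\in X_t$. In that case, for $s\leq t$,
\begin{equation}\label{E}
E_{k,s,t}(x,y):=2^n\,
\frac{\binom{t-k}{s-k}\binom{n-2k}{t-k}}{\binom{n}{t}\binom{t}{s}}\,
Q_k(n,s,t;s-|x\cap y|),
\end{equation}
and for $s>t$, $E_{k,s,t}(x,y):=E_{k,t,s}(y,x)$.
\end{definition}

Let $v_M(x)$ be the column vector, indexed by $k\leq s\leq n-k$, whose entry
$s$ is $\varphi_M(x)$ if $\wt(x)=s$ and $0$ otherwise. Let
$\gamma_k:=2^nk!\,(n-2k)!/n!$.

\begin{theorem}\label{positivity}
For $0\leq k\leq n/2$ and $x,y\in H_n$,
\begin{equation}\label{gram}
E_k(x,y)=\gamma_k\sum_Mv_M(x)v_M(y)^{T}.
\end{equation}
Consequently, for every $C\subset H_n$,
\begin{equation*}
\sum_{x,y\in C}E_k(x,y)
=\gamma_k\sum_M\Big(\sum_{x\in C}v_M(x)\Big)\Big(\sum_{x\in C}v_M(x)\Big)^{T}
\succeq0 .
\end{equation*}
\end{theorem}

\begin{proof}
By symmetry it is enough to compare the entries $(s,t)$ with $s\leq t$. On
both sides they vanish unless $x\in X_s$ and $y\in X_t$. After cancelling
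factorials, the coefficient of $Q_k$ in \eqref{E} is
\begin{equation*}
2^n\,\frac{(n-2k)!}{n!}\cdot\frac{s!}{(s-k)!}\cdot\frac{(n-t)!}{(n-t-k)!}
=\gamma_k\,k!\binom sk\binom{n-t}k .
\end{equation*}
So $E_{k,s,t}(x,y)=\gamma_kG_k(x,y)$ by Proposition~\ref{key}, which is
\eqref{gram}.
\end{proof}

The passage from Theorem~\ref{positivity} to the bound is the counting
argument of \cite{S,BZ}. Let $\Omega$ be the set of types. It consists of the
triples of non-negative integers that satisfy the triangle inequalities and
whose sum is even and at most $2n$. If $(x,y,z)$ has type $(a,b,c)$, the
words $x\oplus z$ and $y\oplus z$ have weights $b$ and $a$ and meet in
$(a+b-c)/2$ positions. We can therefore set
\begin{equation*}
T_k(a,b,c):=E_k(x\oplus z,y\oplus z).
\end{equation*}
Given $x,y$ at distance $c$, the number of $z\in H_n$ for which $(x,y,z)$ has
type $(a,b,c)$ is
\begin{equation*}
\nu(a,b,c):=\binom{c}{(a-b+c)/2}\binom{n-c}{(a+b-c)/2}.
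\end{equation*}

\begin{definition}
For $I\subset\Omega$, let $S(n,I)$ be the supremum of $\sum_cx_{0,c,c}$ over
the real families $(x_{a,b,c})_{(a,b,c)\in\Omega}$ such that:
\begin{enumerate}
\item $x_{0,0,0}=1$;
\item $x_{a,b,c}\geq0$;
\item $x_{a,b,c}$ is symmetric in $a,b,c$;
\item $x_{a,b,c}\leq\nu(a,b,c)\,x_{0,c,c}$;
\item $x_{a,b,c}\leq\nu(b,c,a)\,x_{0,a,a}$;
\item $x_{a,b,c}\leq\nu(c,a,b)\,x_{0,b,b}$;
\item $\sum_{\Omega}x_{a,b,c}\,T_k(a,b,c)\succeq0$ for $0\leq k\leq n/2$;
\item $\sum_{\Omega}\big(\nu(a,b,c)\,x_{0,c,c}-x_{a,b,c}\big)T_k(a,b,c)
\succeq0$ for $0\leq k\leq n/2$;
\item $x_{a,b,c}=0$ for $(a,b,c)\in I$.
\end{enumerate}
\end{definition}

This is the program of \cite[Section 6]{BZ}, with the same numbering.

\begin{theorem}\label{bound}
If $C\subset H_n$ is non-empty and no triple in $C^3$ has its type in $I$,
then $|C|\leq S(n,I)$. In particular $A_2(n,f,m)\leq S(n,I_f)$ for
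$f=d,\rr,r$, where
\begin{align*}
I_d&:=\{(a,b,c)\in\Omega: abc\neq0,\ a+b+c<2m\},\\
I_{\rr}&:=\{(a,b,c)\in\Omega: abc\neq0,\ a+b+c<6m\},\\
I_r&:=\{(a,b,c)\in\Omega: abc\neq0,\ \lceil\max(a,b,c)/2\rceil<m\}.
\end{align*}
\end{theorem}

\begin{proof}
Let $|C|\,x_{a,b,c}$ be the number of triples of type $(a,b,c)$ in $C^3$.
Conditions (i), (ii), (iii) and (ix) are clear. The number of ordered pairs
of codewords at distance $c$ is $|C|\,x_{0,c,c}$, so $\sum_cx_{0,c,c}=|C|$.
For the same reason
\begin{equation*}
|C|\big(\nu(a,b,c)\,x_{0,c,c}-x_{a,b,c}\big)
=\card\{(x,y,z)\text{ of type }(a,b,c): x,y\in C,\ z\notin C\}.
\end{equation*}
This gives (iv), and (v) and (vi) follow by (iii). Finally, $|C|$ times the
matrices in (vii) and (viii) are the sums of
\begin{equation*}
\sum_{x,y\in C}E_k(x\oplus z,y\oplus z)
\end{equation*}
over $z\in C$ and over $z\notin C$ respectively. Each term is positive
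semidefinite, by Theorem~\ref{positivity} for the code $C\oplus z$. The
statement on $A_2(n,f,m)$ follows from Proposition~\ref{three}, since
$abc\neq0$ says that the three words are distinct.
\end{proof}

\begin{remark}
The codes with even distances considered in \cite[Section 7]{BZ} are covered
by adding to $I_r$ all the types with an odd entry.
\end{remark}

\section{Comparison with the group theoretic construction}\label{compare}

The proof of the bound is complete. We now recover from \eqref{gram} two
known facts that are usually drawn from the decomposition of $\R^{H_n}$.

\subsection{The definition by harmonic functions.}

Let $0\leq k\leq n/2$. The space $H_{k,k}$ used in \cite{BZ} is Delsarte's
harmonic space \cite{Del2}, that is, the space of functions on $X_k$
orthogonal to all polynomials of degree less than $k$. It is non-zero by
Lemma~\ref{phi} (iii). Let $e_1,\dots,e_h$ be an orthonormal basis of it for
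the product $2^{-n}\sum_xf(x)g(x)$. For $f$ defined on $X_k$, let
$\psi_sf(x):=\sum_{u\in X_k,\,u\subset x}f(u)$ if $x\in X_s$, and
$\psi_sf(x):=0$ otherwise. In \cite{BZ}, $E_k$ is defined by the right hand
side below. The next statement is therefore \cite[Proposition 6.2]{BZ}, and
it shows that Theorem~\ref{positivity} concerns the same matrices as
\cite[Theorem 6.3]{BZ}.

\begin{proposition}
For $k\leq s,t\leq n-k$ and $x,y\in H_n$,
\begin{equation*}
E_{k,s,t}(x,y)=\frac1h\sum_{j=1}^h\psi_se_j(x)\,\psi_te_j(y).
\end{equation*}
\end{proposition}

\begin{proof}
By \eqref{gram} and Lemma~\ref{phi} (ii), both sides arise from the case
$s=t=k$ by applying $\psi_s$ in $x$ and $\psi_t$ in $y$. So let $s=t=k$ and
$x,y\in X_k$, and call the right hand side $R(x,y)$. It does not depend on
the orthonormal basis, hence is $S_n$-invariant. Thus it is a function of
$i=k-|x\cap y|\in\{0,\dots,k\}$, and by interpolation a polynomial in $i$ of
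degree at most $k$. Since $R(x,\cdot)\in H_{k,k}$, the orthogonality step of
Proposition~\ref{key} applies and gives $R(x,y)=R(x,x)\,Q_k(n,k,k;i)$. From
$\sum_{x\in X_k}R(x,x)=2^n$ we get $R(x,x)=2^n/\binom nk$, in agreement with
\eqref{E}.
\end{proof}

\subsection{Invariant positive semidefinite matrices.}

The block diagonalization of \cite{S} also shows that nothing is lost in
passing from invariant matrices of size $2^n$ to the small blocks. This too
follows from \eqref{gram}.

\begin{proposition}
Let $N$ be a real symmetric matrix indexed by $H_n$, with
$N(\sigma x,\sigma y)=N(x,y)$ for all $\sigma\in S_n$. Then $N\succeq0$ if
and only if $B_k:=\sum_{x,y}N(x,y)E_k(x,y)\succeq0$ for all
$0\leq k\leq n/2$.
\end{proposition}

\begin{proof}
If $N\succeq0$, then $B_k\succeq0$ by \eqref{gram}. Conversely, assume that
all $B_k\succeq0$. On $X_s\times X_t$ with $s\leq t$, the entry $N(x,y)$ is a
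function of $s-|x\cap y|$, hence a combination of the $Q_k$,
$0\leq k\leq\min(s,n-t)$. By Proposition~\ref{key} there are symmetric
matrices $L_k=(L_k(s,t))_{k\leq s,t\leq n-k}$ with
\begin{equation*}
N(x,y)=\sum_k\sum_{M}v_M(x)^TL_k\,v_M(y).
\end{equation*}
It suffices to show that $L_k\succeq0$. Write
$\langle f,g\rangle_s:=\sum_{x\in X_s}f(x)g(x)$. The orthogonality of the
Hahn polynomials gives
\begin{align*}
B_k(s,t)&=\gamma_kL_k(s,t)\sum_{x\in X_s,\,y\in X_t}G_k(x,y)^2\\
&=\gamma_kL_k(s,t)\sum_{M,M'}\langle\varphi_M,\varphi_{M'}\rangle_s
\langle\varphi_M,\varphi_{M'}\rangle_t .
\end{align*}
Let $\beta_s:=\binom{n-2k}{s-k}>0$. For $u\in X_k$ we have
\begin{equation*}
\sum_{x\in X_s,\,x\supset u}\varphi_M(x)=\beta_s\,\varphi_M(u).
\end{equation*}
Indeed, if $u$ misses a pair of $M$, exchanging its two coordinates shows
that both sides vanish. Otherwise $u$ has one element in each pair, and the
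non-zero terms come from adding to $u$ any $s-k$ of the $n-2k$ unmatched
coordinates. Multiplying by $\varphi_{M'}(u)$, summing over $u$ and using
Lemma~\ref{phi} (ii), we get
$\langle\varphi_M,\varphi_{M'}\rangle_s
=\beta_s\langle\varphi_M,\varphi_{M'}\rangle_k$. Hence
$B_k(s,t)=\kappa\,\beta_s\beta_tL_k(s,t)$ with
$\kappa:=\gamma_k\sum_{M,M'}\langle\varphi_M,\varphi_{M'}\rangle_k^2>0$, and
$L_k\succeq0$.
\end{proof}

\end{document}
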